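# On an exact multiplier criterion for weak vector equilibrium problems and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weak vector equilibrium problems on a compact set, for functions that are cone-upper semicontinuous in the first variable. An existence theorem of Capătă and Kassay requires an inequality for every tuple of positive multipliers. We prove a more general theorem in which this requirement becomes a no-retraction property. Under a concavity assumption satisfied by all subconcavelike functions, it gives a necessary and sufficient condition for solvability that involves only the set of multipliers satisfying the inequality. As an application, we consider concave-convex problems in which one variable ranges over a set of dimension $k$. We determine exactly which families of closed convex sets of multipliers can replace the whole dual cone.

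## 1. Introduction

Consider nonempty sets $A$ and $B$, a real topological vector space $Z$, and a convex cone $C\ne Z$ with nonempty interior. A function $\varphi:A\times B\to Z$ defines the *weak vector equilibrium problem*

$$\text{(WVEP)}\qquad \text{find } \bar a\in A \text{ with } \varphi(\bar a,b)\notin-\operatorname{int}C \text{ for every } b\in B.$$

For $Z=\mathbb R$ and $C=\mathbb R_+$ this is the scalar equilibrium problem, a common model for optimization problems, variational inequalities and saddle points. Many existence results assume that $A=B$ is convex (see, e.g., [13]). Capătă and Kassay, extending a scalar result of Kassay and Kolumbán [11], proved one that needs no linear structure on $A$ or $B$. Below, $C^*$ is the dual cone of $C$.

**Theorem A** ([4, Theorem 2.4]). *Let $A$ be compact and assume that*

*(A1) $\varphi(\cdot,b)$ is $C$-upper semicontinuous for every $b\in B$;*

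*(A2) for all $a_1,\dots,a_m\in A$, convex weights $\lambda_1,\dots,\lambda_m$ and $b_1,\dots,b_n\in B$, some $u^*\in C^*\setminus\{0\}$ satisfies*
$$\min_j\sum_i\lambda_iu^*(\varphi(a_i,b_j))\le\sup_{a\in A}\min_j u^*(\varphi(a,b_j));$$

*(A3) $\sup_{a\in A}\sum_j z_j(\varphi(a,b_j))\ge0$ for all $b_1,\dots,b_n\in B$ and $z_1,\dots,z_n\in C^*$ not all zero.*

*Then (WVEP) is solvable.*

Variants for set-valued problems and for strong solutions appear in [5] and [3]. In the scalar case, Ruiz Galán [17] studied the necessity of assumptions like (A2). Necessary and sufficient conditions of other kinds are considered in [9] and [12], in the latter through auxiliary KKM or connectedness structures.

For scalar problems (A3) is necessary for solvability. For vector problems it is not: it fails for $C=\mathbb R^2_+$ and $\varphi\equiv(1,-1)$, where every point is a solution. Our aim is to find the condition that should take its place.

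Section 2 contains the main result, Theorem 2.5. It includes Theorem A and shows that (A2) is needed only for points maximizing a common Lagrangian. Under (A1) and a concavity assumption (W), it also yields an exact criterion on compact sets (Theorem 2.8):

> (WVEP) is solvable if and only if, for all $b_1,\dots,b_n$, the set of normalized tuples satisfying the inequality in (A3) does not retract onto its subset of tuples with a zero entry.

Assumption (W) holds for all $C$-subconcavelike functions, but it does not follow from (A2). We show that some change in (A2) is unavoidable, and that (W) is exactly what makes the criterion valid for all finite subproblems and all translates along a fixed interior direction of $C$. Section 3 gives a sharp pointwise relaxation of (A3) for concave-convex problems in which $A$ or $B$ has finite dimension. Section 4 treats problems without global concavity.

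The idea of studying a nonconvex system through the topology of sets of multipliers has a precedent in the work of Agrachev and Lerario [1] on quadratic inequalities. Other borrowed ideas are credited where they are used.

## 2. Necessary and sufficient conditions for weak solutions

From now on $A$ is a nonempty compact topological space, and $Z^*$ carries the weak\* topology. We write $y\le_C y'$ for $y'-y\in C$. We use the following notions from [4].

**Definition 2.1.** The function $\varphi$ is

(a) *$C$-upper semicontinuous ($C$-usc) in its first variable* if, for all $a_0\in A$, $b\in B$ and $c\in\operatorname{int}C$, we have $\varphi(a,b)\in\varphi(a_0,b)+c-\operatorname{int}C$ for all $a$ near $a_0$;

(b) *$C$-subconcavelike in its first variable* if, for all $c\in\operatorname{int}C$, $a_1,\dots,a_m\in A$ and convex weights $\lambda_i$, some $a\in A$ satisfies $\sum_i\lambda_i\varphi(a_i,b)\le_C\varphi(a,b)+c$ for every $b\in B$.

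In (b) it is enough to take $m=2$, by [4, Proposition 2.7].

Fix $e\in\operatorname{int}C$ and put
$$K=\{u\in C^*: u(e)=1\},\qquad \xi(y)=\max_{u\in K}u(y).$$
Thus $\xi$ is the usual Gerstewitz scalarization. Let $\Delta=\Delta_n$ be the simplex of convex weights $\mu=(\mu_1,\dots,\mu_n)$, and let $\partial\Delta$ consist of the weights with a zero entry. The set of normalized multiplier tuples is
$$J=J_n=\Big\{z\in(C^*)^n:\sum_jz_j(e)=1\Big\}.$$
For $\mu\in\Delta$ and $u\in K^n$ we write $\mu u=(\mu_1u_1,\dots,\mu_nu_n)\in J$. To a finite family $b_1,\dots,b_n\in B$ we attach
$$L(a,z)=\sum_jz_j(\varphi(a,b_j)),\qquad h(z)=\max_{a\in A}L(a,z),\qquad v=\max_{a\in A}\min_j\xi(\varphi(a,b_j)).$$
The family is suppressed from the notation. The next lemma collects standard facts, which also justify writing maxima.

**Lemma 2.2.** *Assume (A1).*

*(a) $K$ is nonempty, convex and compact, and every element of $J$ has the form $\mu u$. Moreover, $y\in-\operatorname{int}C$ if and only if $\xi(y)<0$.*

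*(b) The functions $L$ and $\xi(\varphi(\cdot,b))$ are upper semicontinuous on $A\times J$ and $A$, respectively, and $h$ is continuous on $J$.*

*(c) (WVEP) is solvable if and only if $v\ge0$ for every finite family in $B$.*

*Proof.* (a) A nonzero element of $C^*$ is positive on $\operatorname{int}C$, so it is a positive multiple of an element of $K$. If $y\notin-\operatorname{int}C$, separation gives $u\in K$ with $u(y)\ge0$. This applies to $y=0$, so $K\neq\emptyset$. The set $K$ is convex and closed, and its elements are bounded by $1$ in modulus on the neighborhood $(e-C)\cap(C-e)$ of $0$. By the Alaoglu–Bourbaki theorem it is compact. The assertions follow.

(b) Let $a_0\in A$ and $\varepsilon>0$. For $a$ near $a_0$, (A1) gives $L(a,z)\le L(a_0,z)+\varepsilon$ for all $z\in J$, and $\xi(\varphi(a,b))\le\xi(\varphi(a_0,b))+\varepsilon$. Since $L(a_0,\cdot)$ is continuous, the first two assertions follow. The function $h$ is upper semicontinuous because $A$ is compact, and lower semicontinuous as a supremum of continuous functions.

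(c) The solution set is the intersection of the closed sets $\{a:\xi(\varphi(a,b))\ge0\}$, $b\in B$. The stated condition is their finite intersection property. ∎

We shall use Fan's minimax theorem [6] in the following form. Let $X$ be a nonempty convex set and $Y$ a nonempty compact convex subset of a Hausdorff topological vector space. If $f:X\times Y\to\mathbb R$ is concave in $x$, and convex and lower semicontinuous in $y$, then $\sup_X\min_Yf=\min_Y\sup_Xf$.

We also use the fact that $\partial\Delta$ is not a retract of $\Delta$. The empty set is regarded as a retract, and a strong deformation retract, of itself only. This covers the case $n=1$.

The next definition allows both the multipliers and the points of $A$ under consideration to depend on a parameter.

**Definition 2.3.** A *scheme* for $b_1,\dots,b_n$ consists of

- a nonempty compact Hausdorff space $T$;
- an upper semicontinuous set-valued map $t\mapsto A_t\subseteq A$ with nonempty compact values;
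- lower semicontinuous set-valued maps $t\mapsto K_{j,t}\subseteq K$, $j=1,\dots,n$, with nonempty closed convex values.

We put $K_t=K_{1,t}\times\dots\times K_{n,t}$ and
$$D=\Big\{(t,\mu)\in T\times\Delta:\ \max_{a\in A_t}L(a,\mu u)\ge0\ \text{ for all }u\in K_t\Big\},\qquad D_0=D\cap(T\times\partial\Delta).$$

**Lemma 2.4.** *Assume (A1). For every scheme, exactly one of the following holds:*

*(a) $\{t\}\times\Delta\subseteq D$ for some $t\in T$, and $D_0$ is not a retract of $D$;*

*(b) $D_0$ is a strong deformation retract of $D$.*

*Proof.* If $\{t\}\times\Delta\subseteq D$ and $r:D\to D_0$ is a retraction, then the second component of $r(t,\cdot)$ retracts $\Delta$ onto $\partial\Delta$, which is impossible. It remains to prove (b) when all the sets
$$N_t=\{\mu\in\Delta:(t,\mu)\notin D\}$$
are nonempty.

First we show that $D$ is closed. Let $(t_0,\mu_0)\notin D$, and choose $u_0\in K_{t_0}$ with $L(\cdot,\mu_0u_0)<0$ on $A_{t_0}$. By upper semicontinuity and compactness, there are open sets $O\supseteq A_{t_0}$, $V\ni\mu_0$ and $U=U_1\times\dots\times U_n\ni u_0$ such that $L(a,\mu u)<0$ on $O\times V\times U$. For $t$ near $t_0$ we have $A_t\subseteq O$ and $K_t\cap U\ne\emptyset$, so $V\subseteq N_t$.

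Next we show that $N_t$ is convex. For $\mu,\mu'\in\Delta$, $u,u'\in K_t$ and $s\in[0,1]$, put $\nu=s\mu+(1-s)\mu'$. Then
$$s\,\mu u+(1-s)\,\mu'u'=\nu w\quad\text{for some }w\in K_t.\tag{1}$$
Indeed, take $w_j=(s\mu_ju_j+(1-s)\mu_j'u_j')/\nu_j$ if $\nu_j>0$, and $w_j=u_j$ otherwise. Since $z\mapsto\max_{a\in A_t}L(a,z)$ is convex, (1) gives the claim.

Being nonempty and open in $\Delta$, each $N_t$ contains a point $p^t\notin\partial\Delta$. The open sets $\{t':p^t\in N_{t'}\}$ cover $T$. Averaging the points $p^t$ with a finite partition of unity subordinate to this cover, we obtain a continuous map $p:T\to\Delta\setminus\partial\Delta$ with $p(t)\in N_t$ for all $t$.

If $(t,\mu)\in D$, then $\mu\ne p(t)$, and therefore
$$\theta=\theta(t,\mu):=\min_j\frac{\mu_j}{p_j(t)}\in[0,1).$$
For $s\in[0,1]$ define
$$\mu^s=\frac{\mu-s\theta\,p(t)}{1-s\theta}\in\Delta .$$
The point $\mu\notin N_t$ is a convex combination of $\mu^s$ and $p(t)\in N_t$. Hence $\mu^s\notin N_t$, that is, $(t,\mu^s)\in D$. Moreover, $\mu^0=\mu$ and $\mu^1\in\partial\Delta$, and on $D_0$ we have $\theta=0$. Thus $(t,\mu,s)\mapsto(t,\mu^s)$ is a strong deformation retraction of $D$ onto $D_0$. ∎

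We can now state the main result.

**Theorem 2.5.** *Let $A$ be compact and assume that*

*(i) $\varphi$ is $C$-usc in its first variable.*

*Then (WVEP) is solvable if and only if every finite family $b_1,\dots,b_n\in B$ admits a scheme such that*

*(ii) for all $t\in T$, $a_1,\dots,a_m\in A_t$ and $\lambda\in\Delta_m$, there is $u\in K_t$ with*
$$\min_j\sum_i\lambda_iu_j(\varphi(a_i,b_j))\le v;\tag{2}$$

*(iii) $D_0$ is not a retract of $D$.*

*More precisely, a scheme satisfying (ii) and (iii) for one family implies $v\ge0$ for that family.*

*Proof.* Consider a family and a scheme satisfying (ii) and (iii). By Lemma 2.4, there is $t$ with $\{t\}\times\Delta\subseteq D$. The set $J_t=\{\mu u:\mu\in\Delta,\ u\in K_t\}$ is compact, and it is convex by (1). Let $X\subseteq Z^n$ be the convex hull of the points $(\varphi(a,b_1),\dots,\varphi(a,b_n))$, $a\in A_t$. The minimax theorem gives
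$$\sup_{x\in X}\min_{z\in J_t}\sum_jz_j(x_j)=\min_{z\in J_t}\max_{a\in A_t}L(a,z)\ge0 .$$
Let $\varepsilon>0$ and choose $x\in X$ for which the inner minimum on the left exceeds $-\varepsilon$. Write $x_j=\sum_i\lambda_i\varphi(a_i,b_j)$ with $a_i\in A_t$. Taking for $\mu$ the vertices of $\Delta$, we obtain
$$\sum_i\lambda_iu_j(\varphi(a_i,b_j))>-\varepsilon\qquad\text{for all } j \text{ and all } u_j\in K_{j,t}.$$
By (ii), $v>-\varepsilon$. Hence $v\ge0$, and sufficiency follows from Lemma 2.2(c).

Conversely, let $\bar a$ be a solution, and choose $u_j\in K$ with $u_j(\varphi(\bar a,b_j))\ge0$. Take $T=\{t\}$, $A_t=\{\bar a\}$ and $K_{j,t}=\{u_j\}$. Then (ii) is immediate, and $D=T\times\Delta$ gives (iii). ∎

The converse is easy here because the scheme may depend on the solution. In Theorem 2.8 the scheme will be fixed in advance. First we recover Theorem A in a stronger form.

**Corollary 2.6.** *Let $A$ be compact and assume (A1) and (A3). Suppose that, for every finite family and all $\lambda\in\Delta_m$, inequality (2) holds with some $u\in K^n$ whenever $a_1,\dots,a_m$ all maximize the same function $L(\cdot,z)$, $z\in J$. Then (WVEP) is solvable. In particular, Theorem A holds.*

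*Proof.* Fix a family. Let $\bar z$ minimize $h$ on $J$, so that $h(\bar z)\ge0$ by (A3). Let $A_0$ be the nonempty compact set of maximizers of $L(\cdot,\bar z)$.

We use the standard argument behind Danskin's formula. Given $z\in J$ and $s\in(0,1)$, let $a_s$ maximize $L(\cdot,(1-s)\bar z+sz)$. Then
$$(1-s)L(a_s,\bar z)+sL(a_s,z)\ge h(\bar z),$$
and consequently
$$L(a_s,z)\ge h(\bar z),\qquad L(a_s,\bar z)\ge\frac{h(\bar z)-s\,h(z)}{1-s}.$$
By upper semicontinuity, a cluster point $a$ of $(a_s)$ as $s\to0$ lies in $A_0$ and satisfies $L(a,z)\ge0$. So the scheme $T=\{t\}$, $A_t=A_0$, $K_t=K^n$ has $D=T\times\Delta$, and Theorem 2.5 applies.

Finally, (A2) implies (2) with $u_1=\dots=u_n=u^*/u^*(e)$. ∎

In Theorem 2.5 the same sets $K_t$ occur in (ii) and in (iii). Some link of this kind is necessary: if (A2) is kept as it stands, no open set of inequalities can be removed from (A3), however small.

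**Proposition 2.7.** *Let $B$ consist of $n\ge2$ points $b_1,\dots,b_n$, and let $O$ be a nonempty open subset of $J_n$. There are a finite set $A$ and a function $\varphi$ satisfying (A1) and (A2) such that $h\ge0$ on $J_n\setminus O$, but (WVEP) has no solution.*

*Proof.* Write $\langle z,y\rangle=\sum_jz_j(y_j)$ and $\mathbf e=(e,\dots,e)$. Choose $z^0=\mu u^0\in O$ with all $\mu_j>0$. By the definition of the weak\* topology, there are $y^1,\dots,y^s\in Z^n$ such that each $z\in J\setminus O$ satisfies $|\langle z-z^0,y^r\rangle|\ge1$ for some $r$. Subtracting multiples of $\mathbf e$, we may assume $\langle z^0,y^r\rangle=0$ for all $r$.

Define $w^l\in Z^n$ by
$$w^l_j=e\quad(j\ne l),\qquad w^l_l=-\frac{1-\mu_l}{\mu_l}\,e .$$
Then $\langle z^0,w^l\rangle=0$ and $\sum_l\mu_lw^l=0$. Let $\beta$ bound all the numbers $|u(y^r_j)|$, $u\in K$. Choose $R>\beta$ with $R(1-\mu_l)/\mu_l\ge\beta$ for all $l$. Let $A$ be the discrete set of points
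$$-\mathbf e,\qquad-\mathbf e\pm y^r+Rw^l,\qquad-\mathbf e+2Rw^l\qquad(1\le r\le s,\ 1\le l\le n),$$
and let $\varphi(a,b_j)$ be the $j$-th entry of $a$.

Every point of $A$ has an entry at which $\xi\le-1$, so there is no solution. If $z\notin O$, choose $r$ and a sign with $\langle z,\pm y^r\rangle\ge1$, and choose $l$ with $\langle z,w^l\rangle\ge0$. This shows that $h(z)\ge0$.

To check (A2), let $x$ be a convex combination of points of $A$. Suppose first that the family under consideration contains every $b_j$. Since $\langle z^0,x\rangle=-1$, we have $u^0_j(x_j)\le-1$ for some $j$. Then (A2) holds with $u^*=u_j^0$, as the point $a=-\mathbf e$ shows.

Suppose now that the family omits $b_l$, and take any $u^*\in K$. Then $u^*(x_j)\le2R-1$ for all $j$, while the point $-\mathbf e+2Rw^l$ gives the value $2R-1$ at every $j\ne l$. So (A2) holds again. ∎

To obtain an exact criterion, we use the following form of generalized concavity.

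**(W)** For all $a_1,\dots,a_m\in A$, $\lambda\in\Delta_m$ and $b_1,\dots,b_n\in B$,
$$\min_j\xi\Big(\sum_i\lambda_i\varphi(a_i,b_j)\Big)\le\max_{a\in A}\min_j\xi(\varphi(a,b_j)).$$

Every function that is $C$-subconcavelike in its first variable satisfies (W): take $c=\varepsilon e$ in Definition 2.1(b) and let $\varepsilon\to0$. Also, (W) is preserved when a multiple of $e$ is added to $\varphi$.

For a finite family put
$$M=M(b_1,\dots,b_n)=\{z\in J:h(z)\ge0\},\qquad M_0=\{z\in M:z_j=0\text{ for some }j\}.$$
In this notation, (A3) says that $M=J$ for every family.

**Theorem 2.8.** *Let $A$ be compact and assume (A1) and (W). For every finite family in $B$, the following are equivalent:*

*(a) $v\ge0$;*

*(b) there is a continuous map $u:\Delta\to K^n$ with $\mu\,u(\mu)\in M$ for all $\mu\in\Delta$;*

*(c) $M_0$ is not a retract of $M$;*

*(d) $M_0$ is not a strong deformation retract of $M$.*

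*Consequently, (WVEP) is solvable if and only if these conditions hold for every finite family.*

*Proof.* (a)⇒(b). Choose $a\in A$ and $u_j\in K$ with $u_j(\varphi(a,b_j))\ge0$ for all $j$, and take the constant map.

(b)⇒(c). Define $\pi:J\to\Delta$ by $\pi(z)=(z_1(e),\dots,z_n(e))$. If $r:M\to M_0$ were a retraction, then $\mu\mapsto\pi(r(\mu\,u(\mu)))$ would retract $\Delta$ onto $\partial\Delta$.

(c)⇒(d) is clear.

(d)⇒(a). Take the scheme $T=K^n$, $A_t=A$, $K_t=\{t\}$. By (W), it satisfies assumption (ii) of Theorem 2.5. Suppose that $v<0$. Then (iii) fails, and Lemma 2.4 gives a strong deformation retraction $H$ of $D$ onto $D_0$.

The map $q(u,\mu)=\mu u$ is a continuous surjection from $D$ onto $M$. It satisfies $q^{-1}(M_0)=D_0$ and is injective outside $D_0$. Since $H$ fixes $D_0$ pointwise, the formula $\widetilde H(q(x),s)=q(H(x,s))$ defines a map $M\times[0,1]\to M$. This map is continuous, because $q\times\mathrm{id}$ is a continuous surjection of compact Hausdorff spaces and hence a quotient map. It is a strong deformation retraction of $M$ onto $M_0$, contrary to (d). ∎

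By (b), it is enough to verify the inequality of (A3) on one $(n-1)$-dimensional surface of multipliers, whatever the dimension of $Z$. For $Z=\mathbb R$ and $C=\mathbb R_+$, the set $K$ is a point, (W) is (A2), and (b) is (A3). So the scalar case gives back the theorem of [11].

The next result shows in what sense (W) is optimal.

**Proposition 2.9.** *Assume (A1), and suppose that (W) fails for a family $b_1,\dots,b_n$. Then, for some $\alpha\in\mathbb R$, the function $\varphi-\alpha e$ satisfies conditions (b), (c) and (d) of Theorem 2.8 for this family, but not (a).*

*Proof.* Choose $a_i$ and $\lambda$ such that $x_j=\sum_i\lambda_i\varphi(a_i,b_j)$ satisfies $\alpha:=\min_j\xi(x_j)>v$. Choose $u_j\in K$ with $u_j(x_j)\ge\alpha$. Then $h(\mu u)\ge\sum_j\mu_ju_j(x_j)\ge\alpha$ for all $\mu$. Thus $\varphi-\alpha e$ satisfies (b), and hence (c) and (d), since those implications did not use (W). Condition (a) fails because $v-\alpha<0$. ∎

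We next give a sufficient condition that involves only the homology of $M$. Its proof uses the carrier argument familiar from topological versions of the theorems of Hall and Helly [2, 14, 15].

**Corollary 2.10.** *Let $A$ be compact and assume (A1) and (W). Suppose that the reduced singular homology group $\widetilde H_{n-2}(M(b_1,\dots,b_n);\mathbb Z)$ vanishes for every finite family, where for $n=1$ this means $M\ne\emptyset$. Then (WVEP) is solvable.*

*Proof.* We verify condition (c) of Theorem 2.8. For $n=1$ it is the assumption, so let $n\ge2$. For nonempty $I\subseteq\{1,\dots,n\}$, let $\Delta_I$ be the corresponding face of $\Delta$, and let $M_I=M\cap\pi^{-1}(\Delta_I)$. The set $M_I$ is a copy of $M((b_j)_{j\in I})$.

We construct an augmentation-preserving chain map $\gamma$ from the simplicial chains of $\Delta$ to the singular chains of $M$, with $\gamma(\Delta_I)$ supported in $M_I$. Send the $j$-th vertex to a point of $M_{\{j\}}$. If $|I|\ge2$ and $\gamma$ is defined on the proper faces of $\Delta_I$, then $\gamma(\partial\Delta_I)$ is a reduced cycle of degree $|I|-2$ in $M_I$. By assumption it bounds a chain in $M_I$, which we take as $\gamma(\Delta_I)$.

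The cycle $\gamma(\partial\Delta)$ lies in $M_0$ and bounds in $M$. If $M_0$ were a retract of $M$, it would bound in $M_0$, so $\pi_\#\gamma(\partial\Delta)$ would bound in $\partial\Delta$. However, $\pi_\#\gamma$ carries each face into itself. By the acyclic carrier theorem, $\pi_\#\gamma(\partial\Delta)$ represents a generator of $\widetilde H_{n-2}(\partial\Delta)\cong\mathbb Z$. This is a contradiction. ∎

Thus, under (W), the sets $M$ need not fill $J$. It is enough, for instance, that they be contractible.

**Example 2.11.** Let $Z=\mathbb R^2$, $C=\mathbb R^2_+$, $e=(1,1)$, $A=[-1,1]$ and $B=\{1,2\}$. Put
$$\varphi(a,1)=(a,-2),\qquad\varphi(a,2)=(-2,-a).$$
Assumptions (A1) and (W) hold. For $u=((1,0),(0,1))$ we have $h(\mu u)=|\mu_1-\mu_2|\ge0$, so Theorem 2.8 applies. The solution is $\bar a=0$.

On the other hand, $u^*(\varphi(a,1))+u^*(\varphi(a,2))\le-1$ for all $u^*\in K$ and $a\in A$. Hence (A3) fails, and none of the scalar problems for $u^*\circ\varphi$ is solvable. The solution is therefore detected neither by Theorem A nor by scalarization with a single linear functional.

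## 3. Applications to problems of finite dimension

Let $B$ be a convex subset of a real vector space. The function $\varphi(a,\cdot)$ is *$C$-convex* if $\varphi(a,\sum_j\mu_jb_j)\le_C\sum_j\mu_j\varphi(a,b_j)$ for all convex combinations. *$C$-concavity* is defined by the reverse inequality.

Given a family $\mathcal F$ of nonempty closed convex subsets of $K$, consider the following condition.

**(P)** For every $b\in B$ there is $\Sigma\in\mathcal F$ such that $\max_{a\in A}u(\varphi(a,b))\ge0$ for all $u\in\Sigma$.

For $\mathcal F=\{K\}$ this is the case $n=1$ of (A3). In general, $\Sigma$ may depend on $b$ in an arbitrary way, and the members of $\mathcal F$ need not have a common point.

**Theorem 3.1.** *Let $k\ge1$, and suppose that any $k+1$ members of $\mathcal F$, not necessarily distinct, have a common point. Let $A$ be compact and $B$ convex. Let $\varphi$ be $C$-usc in its first variable and $C$-convex in its second. Assume one of the following:*

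*(a) $\dim B\le k$ and (W) holds;*

*(b) $A$ is a compact convex subset of $\mathbb R^k$, and $\varphi$ is $C$-concave in its first variable.*

*Then (P) implies that (WVEP) is solvable.*

*Proof.* Fix $b_1,\dots,b_n\in B$ and $\varepsilon>0$, and put $\beta(\mu)=\sum_j\mu_jb_j$. By Lemma 2.2(c), it suffices to show that $v\ge-\varepsilon$.

We use a standard fact from dimension theory. Every open cover of a compact subset of $\mathbb R^k$ has a finite open refinement, and also a finite closed refinement, in which no point belongs to more than $k+1$ sets.

*Case (a).* Identify $P=\beta(\Delta)$ with a polytope in $\mathbb R^k$. The function $g(u,\mu)=h(\mu_1u,\dots,\mu_nu)$ is continuous on $K\times\Delta$, and $C$-convexity gives
$$g(u,\mu)\ge\max_{a\in A}u(\varphi(a,\beta(\mu))).\tag{3}$$
For $\Sigma\in\mathcal F$, the set
$$E_\Sigma=\{\beta(\mu):\ \mu\in\Delta,\ g(u,\mu)\le-\varepsilon\text{ for some }u\in\Sigma\}$$
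is compact. By (P) and (3), the sets $P\setminus E_\Sigma$ cover $P$. Hence there are closed sets $Y_1,\dots,Y_r$ covering $P$, with no point in more than $k+1$ of them, and members $\Sigma_1,\dots,\Sigma_r$ of $\mathcal F$ such that $Y_l\cap E_{\Sigma_l}=\emptyset$.

For each $p\in P$ choose
$$u_p\in\bigcap_{l:\,p\in Y_l}\Sigma_l,$$
and let $O_p$ be the complement in $P$ of the union of those $Y_l$ that do not contain $p$. This is an open neighborhood of $p$. Averaging the $u_p$ with a finite partition of unity subordinate to $(O_p)$, we obtain a continuous map $\sigma:P\to K$.

If $O_p$ meets $Y_l$, then $p\in Y_l$ and so $u_p\in\Sigma_l$. Since $\Sigma_l$ is convex, $\sigma(Y_l)\subseteq\Sigma_l$. As $Y_l\cap E_{\Sigma_l}=\emptyset$, it follows that
$$g\big(\sigma(\beta(\mu)),\mu\big)>-\varepsilon\qquad\text{for all }\mu\in\Delta .$$
Thus $\varphi+\varepsilon e$ satisfies condition (b) of Theorem 2.8, with $u_j(\mu)=\sigma(\beta(\mu))$ for every $j$. Hence $v+\varepsilon\ge0$.

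*Case (b).* Suppose that $v<-\varepsilon$. Then the open sets $\{a:\xi(\varphi(a,b_j))<-\varepsilon\}$ cover $A$. Let $\mu:A\to\Delta$ be a subordinate partition of unity, and put $\psi(x,a)=\sum_j\mu_j(a)\varphi(x,b_j)$. Then
$$u(\psi(a,a))<-\varepsilon\qquad\text{for all }a\in A,\ u\in K.\tag{4}$$
Fix $a\in A$ and apply (P) at $\beta(\mu(a))$. By the minimax theorem and $C$-convexity, there are $\Sigma_a\in\mathcal F$ and $x_a\in A$ with $u(\psi(x_a,a))>-\varepsilon$ for all $u\in\Sigma_a$. Since $\Sigma_a$ is compact, the same holds for $\psi(x_a,a')$ when $a'$ is near $a$.

We can therefore find a partition of unity $\rho_1,\dots,\rho_r$ on $A$, with at most $k+1$ functions positive at any point, together with $x_l\in A$ and $\Sigma_l\in\mathcal F$, such that
$$u(\psi(x_l,a))>-\varepsilon\qquad\text{whenever }\rho_l(a)>0\text{ and }u\in\Sigma_l .$$
By Brouwer's theorem, there is $\bar a\in A$ with $\bar a=\sum_l\rho_l(\bar a)x_l$. Choose $u$ common to all $\Sigma_l$ with $\rho_l(\bar a)>0$. Then $C$-concavity gives $u(\psi(\bar a,\bar a))>-\varepsilon$, contrary to (4). ∎

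The intersection assumption cannot be relaxed, for any cone or any family $\mathcal F$.

**Theorem 3.2.** *Suppose that $\Sigma_0,\dots,\Sigma_k\in\mathcal F$ have no common point. Let $A=B$ be the $k$-dimensional simplex. There is a continuous function $\varphi:A\times B\to Z$, affine in each variable, that satisfies (P) and for which (WVEP) has no solution. In (P), a single point $a$ can be used for all $u\in\Sigma$.*

*Proof.* The compact convex set $\Sigma_0\times\dots\times\Sigma_k$ misses the diagonal of $(Z^*)^{k+1}$, which is a closed subspace. Strict separation gives $x_0,\dots,x_k\in Z$ such that $u(\sum_lx_l)=0$ for all $u\in Z^*$ and
$$\gamma:=\sum_lm_l>0,\qquad\text{where } m_l=\min_{u\in\Sigma_l}u(x_l).$$
Put $y_l=x_l-m_le$. Then $u(y_l)\ge0$ for $u\in\Sigma_l$, and $u(\sum_ly_l)=-\gamma$ for all $u\in K$. Let $\kappa=\max_l\xi(y_l)\ge0$. In barycentric coordinates, define
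$$\varphi(a,b)=\sum_la_ly_l+(\kappa+1)\Big((k+1)\sum_la_lb_l-1\Big)e .$$

Given $b$, choose $l$ with $b_l\ge1/(k+1)$, and let $a$ be the $l$-th vertex. Then $u(\varphi(a,b))\ge0$ for all $u\in\Sigma_l$, so (P) holds.

Given $a$, put $\alpha=\min_la_l$ and $\delta=1-(k+1)\alpha\ge0$. Let $b$ be a vertex whose index attains this minimum. For every $u\in K$,
$$u(\varphi(a,b))=-\alpha\gamma+\sum_l(a_l-\alpha)u(y_l)-(\kappa+1)\delta\le-\alpha\gamma-\delta<0 .$$
Hence $a$ is not a solution. ∎

For the Pareto cone, the two theorems give an exact numerical threshold.

**Corollary 3.3.** *Let $Z=\mathbb R^d$ and $C=\mathbb R^d_+$. Let $A$, $B$ and $\varphi$ satisfy the assumptions of Theorem 3.1, including (a) or (b). Suppose that for every $b\in B$ there is $a\in A$ such that more than $kd/(k+1)$ components of $\varphi(a,b)$ are nonnegative. Then (WVEP) is solvable.*

*For every integer $p$ with $1\le p\le kd/(k+1)$, the statement becomes false if only $p$ nonnegative components are required.*

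*Proof.* Take $e=(1,\dots,1)$, so that $K=\Delta_d$. Let $\mathcal F$ consist of the faces of $K$ with $p$ vertices. Some $k+1$ of these faces have empty intersection exactly when $k+1$ sets of size $d-p$ can cover $\{1,\dots,d\}$. This means $p\le kd/(k+1)$. Now apply Theorem 3.1 with $p=\lfloor kd/(k+1)\rfloor+1$, and Theorem 3.2 with smaller $p$. ∎

For example, if $B$ is an interval, it is enough in this setting to satisfy a strict majority of the criteria at each $b$. The majority may change with $b$.

**Remark 3.4.** The same intersection condition and the ratio $k/(k+1)$ occur in the theory of voting equilibria, in the work of Greenberg [8], Schofield [18] and Strnad [19]. The last step of case (b) is a fixed point argument of that type. Case (a), where $A$ has neither a linear structure nor a bound on its dimension, is closer to Karasev's topological central point theorem [10].

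## 4. Applications to problems without global concavity

By letting the sets $A_t$ move, we can confine the concavity assumption to small parts of $A$.

**Theorem 4.1.** *Let $A$ be compact and assume (A1). Suppose that every finite family in $B$ admits a continuous map $u:\Delta\to K^n$ and an upper semicontinuous map $\mu\mapsto A_\mu\subseteq A$ with nonempty compact values such that, for every $\mu\in\Delta$,*

*(i) the restriction of $\varphi$ to $A_\mu\times B$ is $C$-subconcavelike in its first variable;*

*(ii) $\max_{a\in A_\mu}L(a,\mu\,u(\mu))\ge0$.*

*Then (WVEP) is solvable.*

*Proof.* Take the scheme with $T=\Delta$, the given sets $A_t$, and $K_t=\{u(t)\}$. Assumption (i) implies (2). By (ii), $(\mu,\mu)\in D$ for every $\mu$. If $r:D\to D_0$ were a retraction, the second component of $\mu\mapsto r(\mu,\mu)$ would retract $\Delta$ onto $\partial\Delta$. So Theorem 2.5 applies. ∎

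Assumption (i) is automatic when $A_\mu$ is a single point. This gives a vector result in the spirit of the scalar minimax theorems based on unique optimizers (see Ricceri [16]).

**Corollary 4.2.** *Let $A$ be compact and assume (A1). Suppose that every finite family admits a continuous map $u:\Delta\to K^n$ such that each function $L(\cdot,\mu\,u(\mu))$ has a nonnegative maximum, attained at exactly one point. Then (WVEP) is solvable.*

*Proof.* Let $A_\mu$ be the set of maximizers of $L(\cdot,\mu\,u(\mu))$. By Lemma 2.2(b), the map $\mu\mapsto A_\mu$ has closed graph. Since $A$ is compact, it is upper semicontinuous, and Theorem 4.1 applies. ∎

**Remark 4.3.** Theorem 4.1 also contains the convex case of Fan's minimax inequality [7]. Let $A=B$ be a compact convex subset of a topological vector space. Let $f:A\times A\to\mathbb R$ be upper semicontinuous in the first variable, convex in the second, and nonnegative on the diagonal. Then the assumptions hold for $f$ with $A_\mu=\{\sum_j\mu_jb_j\}$.

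Taking $f=\xi\circ\varphi$ gives the known vector version, in which $\varphi$ satisfies (A1), is $C$-convex in its second variable, and has $\varphi(a,a)\notin-\operatorname{int}C$ for all $a$. Thus both this result and Theorem A follow from Theorem 2.5.
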